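\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{paradox}{Paradox}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{The Price of Reneging in an M/M/1 Feedback Queue with Linear or Discounted Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an observable M/M/1 feedback queue with arrival rate $\lambda$ and service rate $\mu$, in which each service succeeds with probability $q\in(0,1)$ and customers follow a symmetric equilibrium threshold strategy. Fackrell, Taylor and Wang (2021), for linear waiting costs, and Taylor and Wang (2025), for rewards discounted at rate $\alpha$, found that permitting customers to renege after a failed service can lower the stationary individual payoff. We determine how large the loss can be in these two models.

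We call the ratio of the payoff without reneging to the payoff with reneging the price of reneging. For every $q$, $\mu$ and $\alpha$, we find its supremum over the arrival rate and the reward in closed form. This supremum is $1/q$ for linear costs. Under discounting it tends to infinity with $\alpha/\mu$, for every fixed $q$.

Furthermore, the supremum over all systems with load $\rho=\lambda/(\mu q)\le1$ is exactly $5/2$. At a fixed load $\rho>1$, it lies between $1+(\rho-1)^2$ and $4+4(\rho+1)^2$.
\end{abstract}

\section{Introduction}

In congested systems with strategic users, an additional option can leave the users worse off. The classical example is the road network of \citet{B68}, and \citet{CK90} gave a queueing counterpart. Once such a paradox has been found, it is natural to ask how severe it can be. For road networks with affine delays, the results of \citet{RT02} limit the loss to a factor of $4/3$, while \citet{R06} showed that there is no constant limit for general delays. A related question for the observable queue of \citet{N69} was answered by \citet{GHK14}. They compared the equilibrium with the social optimum, and found that the ratio is unbounded exactly when the arrival rate exceeds the service rate.

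In the feedback queue of \citet{T63}, a customer whose service fails goes to the back of the line. Her sojourn time therefore depends on the decisions of later arrivals, as it does in the processor sharing games of \citet{AH90} and \citet{AS98}. The joining game for the feedback queue was introduced by \citet{BC13}. \citet{FTW21} assumed linear waiting costs and compared the $N$-case, in which customers must stay until they succeed, with the $R$-case, in which they may renege after a failure. They proved that reneging lowers the equilibrium payoff for a range of rewards in which the $N$-case threshold is an integer, and observed the same effect numerically elsewhere.

\citet{TW25} showed by example that this paradox persists when the reward is discounted. In their two examples, the payoff in the $N$-case is about $1.5$ and $1.6$ times that in the $R$-case. They conjectured that there is a loss whenever both thresholds are non-integer. These results concern the sign of the effect. To our knowledge, no worst-case bound on its size has been given for either payoff.

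In this paper, we give such bounds and construct examples that match them. We neither use nor prove the conjecture. Let $\cP$ be the ratio of the stationary individual payoff in the $N$-case to that in the $R$-case, each at its threshold equilibrium. Let $\alpha$ be the discount rate, with $\alpha=0$ standing for linear costs, and let $\rho=\lambda/(\mu q)$. Our results are as follows.
\begin{enumerate}
\item For fixed $q$, $\mu$ and $\alpha$, the supremum of $\cP$ is
\[
\frac{1+(1-q)\bigl(1+\alpha/(\mu q)\bigr)}{1-(1-q)^2\mu/(\alpha+\mu)}.
\]
Thus, with linear costs, the fraction of the payoff that is lost is less than the failure probability. With heavy discounting and a heavy load, almost all of the payoff can be lost, however rare failures are.
\item For fixed $\lambda$, $\mu q$ and $\alpha$ with $\rho\le1$, the supremum is $1+\lambda/(\alpha+\mu q)+\rho^2/(1+\rho)$. Its largest value is $5/2$.
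\item For fixed $\rho>1$, the supremum lies between $1+(\rho-1)^2$ and $4+4(\rho+1)^2$.
\end{enumerate}
The first two suprema are approached by queues that never hold more than two customers. The quadratic lower bound comes from a different example, with long queues. The main step in the upper bounds is a sharp limit on how far reneging can raise the equilibrium threshold.

Section~\ref{sec:pre} describes the model and the equilibria. In Section~\ref{sec:N}, we prove a second-order monotonicity property of the payoffs in the $N$-case. Section~\ref{sec:R} uses it to bound the threshold in the $R$-case, and derives a conservation law. Section~\ref{sec:worst} contains the first result above, and Section~\ref{sec:load} the other two. The long-queue example is analyzed in the appendix.

\section{Background and Preliminaries}\label{sec:pre}

Customers arrive in a Poisson stream of rate $\lambda>0$ at a first-come-first-served queue with exponential services of rate $\mu>0$. Each service succeeds with probability $q\in(0,1)$. A customer who succeeds after a sojourn time $W$ receives
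\begin{equation}\label{eq:payoff}
Re^{-\alpha W}-C\int_0^W e^{-\alpha s}\,ds,
\end{equation}
where $R,C>0$ and $\alpha\ge0$. For $\alpha=0$, this is the payoff $R-CW$ of \citet{FTW21}. For $\alpha>0$, it is a positive multiple of the payoff $e^{-\alpha W}-v$ of \citet{TW25}, with outside option $v=C/(\alpha R+C)$. Balking is worth zero. As in the equilibrium conditions of those papers, a customer whose service has failed faces the same choice as a new arrival, so reneging has continuation value zero. We assume that $\mu qR>C$, since otherwise nobody can gain by joining. We write
\[
\eps=1-q,\quad \nu=\mu q,\quad \rho=\frac\lambda\nu,\quad \sigma=\frac{\lambda}{\alpha+\nu},\quad \beta=\frac{\mu}{\alpha+\mu},\quad \ell=\frac{\lambda}{\alpha+\mu},
\]
and note that $\ell=\beta q\rho=(1-\beta\eps)\sigma$. The words increasing and decreasing are used in the weak sense.

Fix an integer $m\ge1$ and put $n=m+1$. Under the threshold $x=m+p$, with $0\le p<1$, customers accept positions $1,\dots,m$, accept position $n$ with probability $p$, and refuse all others. In the $R$-case, they apply this rule again after each failure.

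To treat both cases together, we define the \emph{$(p,d)$-system} for $p\in[0,1]$ and $d\in[q,1]$. When $j$ customers are present, new customers join at rate $\lambda_j$, and a service ends in a departure with probability $d_j$, where
\[
\lambda_j=\lambda\ \ (j<m),\quad \lambda_m=\lambda p,\quad \lambda_n=0,\qquad d_j=q\ \ (j\le m),\quad d_n=d.
\]
The $N$-case has $d=q$, and the $R$-case has $d=1-\eps p$.

Consider a tagged customer who stays until she succeeds. Her state is $(i,j)$, with $1\le i\le j\le n$, when she is in position $i$ and $j$ customers are present. It moves
\begin{itemize}
\item to $(i,j+1)$ at rate $\lambda_j$;
\item if $i>1$, to $(i-1,j-1)$ at rate $\mu d_j$ and to $(i-1,j)$ at rate $\mu(1-d_j)$;
\item if $i=1$, to $(j,j)$ at rate $\mu\eps$ and to an absorbing state at rate $\nu$.
\end{itemize}
Let $\cQ$ be the generator restricted to the transient states. Her expected payoffs $z_{i,j}$ solve Poisson's equation
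\begin{equation}\label{eq:poisson}
(\alpha I-\cQ)z=\nu R\,\ind{i=1}-C.
\end{equation}
The matrix $(\alpha I-\cQ)^{-1}$ is nonnegative and is continuous in $\alpha\ge0$, $p$ and $d$. We put
\[
z_j=z_{j,j},\qquad \bz=(z_1,\dots,z_n),\qquad \delta_j=z_j-z_{j+1},\qquad \Delta_{i,j}=z_{i,j}-z_{i,j+1}.
\]

\begin{definition}[Equilibrium Threshold]
The threshold $m+p$ is an equilibrium of the $N$-case, or of the $R$-case, if $z_n\le0\le z_m$ and $pz_n=0$ in the corresponding $(p,d)$-system.
\end{definition}
\noindent These are the conditions of \citet[Theorems 1 and 2]{TW25}. Reneging occurs in equilibrium only if $z_n=0$, so the tagged customer's own reneging would not change her payoff.

It will be convenient to follow the queue one service at a time. Let $\ell_j=\lambda_j/(\alpha+\mu)$, and read any term with the factor $\ell_n=0$ as zero. For a function $f$ on $\{i,\dots,n\}$, define
\[
\nabla f(j)=f(j)-f(j+1),\qquad Lf(j)=\ell_j\nabla f(j),\qquad A=(I+L)^{-1},
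\]
and let $Df(j)=d_jf(j-1)+(1-d_j)f(j)$ for $j>i$. The operator $A$ accounts for the arrivals during a service, and $Af(j)$ is a weighted average of $f(j),\dots,f(n)$. Taking differences gives
\begin{equation}\label{eq:grad}
\begin{aligned}
(1+\ell_j)\nabla Af(j)&=\nabla f(j)+\ell_{j+1}\nabla Af(j+1),\\
\nabla Df(j)&=q\nabla f(j-1)+(1-d_{j+1})\nabla f(j).
\end{aligned}
\end{equation}
Hence $A$ and $D$ preserve both decreasing and strictly decreasing functions. Put
\[
H_i=(AD)^{i-1}A,\qquad Kf(j)=H_jf(j).
\]
If $f$ is decreasing, then $ADf(j+1)\le f(j)$. It follows that $K$ also preserves decreasing functions. At the highest level,
\begin{equation}\label{eq:top}
H_1f(n)=f(n),\qquad H_{i+1}f(n)=H_if(n)+d\,\nabla H_if(m).
\end{equation}
In this notation, Equation \eqref{eq:poisson} reads
\begin{equation}\label{eq:rows}
z_{1,\cdot}=\beta A(qR+\eps\bz-C/\mu),\qquad z_{i+1,\cdot}=\beta A(Dz_{i,\cdot}-C/\mu).
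\end{equation}
Therefore
\begin{equation}\label{eq:cycle}
z_{i,j}=b_i+\eps\beta^iH_i\bz(j),\qquad z_j=b_j+\eps\beta^jK\bz(j),
\end{equation}
where $b_i=\beta^iqR-(\beta+\dots+\beta^i)C/\mu$ does not depend on $(p,d)$.

The next two lemmas are essentially due to \citet{FTW21} and \citet{TW25}. We include short proofs because we need general pairs $(p,d)$.

\begin{lemma}\label{lem:mono}
All $\delta_j$ and $\Delta_{i,j}$ are positive. If primes refer to the $(p',d')$-system, then
\begin{equation}\label{eq:diff}
(\alpha I-\cQ')(z'-z)=\sum_{i=1}^m\Delta_{i,m}\bigl[\mu(d'-d)\,\mathbf e_{(i+1,n)}-\lambda(p'-p)\,\mathbf e_{(i,m)}\bigr],
\end{equation}
where $\mathbf e_s$ is the unit vector of state $s$. Each $z_{i,j}$ is decreasing in $p$ and increasing in $d$, and strictly so for $z_n$.
\end{lemma}
\begin{proof}
For $\alpha>0$, the vector $\bz+C/\alpha$ is a positive multiple of the solution of $\gamma(j)=\beta^j(q+\eps K\gamma(j))$. Iterating this contraction from zero shows that $\gamma$ is nonnegative and decreasing, and the equation then shows that it is strictly decreasing. For $\alpha=0$, the same iteration applied to \eqref{eq:cycle} shows that $\bz$ is strictly decreasing. So $\delta_j>0$, and $\Delta_{i,j}>0$ by \eqref{eq:cycle}. The left side of \eqref{eq:diff} equals $(\cQ'-\cQ)z$, which is the right side. The last claim follows, with strictness because the chain started at $(n,n)$ spends positive expected time in both $(n,n)$ and $(m,m)$.
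\end{proof}

\begin{lemma}\label{lem:eq}
The equilibrium thresholds $x_e$ of the $N$-case and $\widehat x_e$ of the $R$-case exist and are unique. Either they are the same integer, or $m\le x_e<\widehat x_e<m+1$ for some $m\ge1$.
\end{lemma}
\begin{proof}
Let $\phi_k$ be the payoff from joining in position $k$ under the integer threshold $k$, which is the same in both cases. Then $\phi_1=(\nu R-C)/(\alpha+\nu)>0$, and $\phi_k<0$ for large $k$. For $p<1$, Lemma~\ref{lem:mono} gives $\phi_{m+1}<z_n<z_m\le\phi_m$. So in both cases $m$ must be the unique integer with $\phi_{m+1}<0\le\phi_m$. For this $m$, in both cases, $z_n$ is continuous and strictly decreasing in $p$, and negative at $p=1$. The equilibrium is given by the least $p\ge0$ with $z_n\le0$. Finally, for $p<1$, the value of $z_n$ is strictly larger in the $R$-case.
\end{proof}

The \emph{stationary individual payoff} is the expected payoff of a customer who arrives to the stationary system. We denote its equilibrium values by $V$ in the $N$-case and $\hV$ in the $R$-case. Both are positive.

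\begin{definition}[Price of Reneging]
The price of reneging is $\cP=V/\hV$.
\end{definition}

If $x_e=\widehat x_e$, nobody reneges and $\cP=1$. When we compare the equilibria, we therefore assume that $x_e=m+p$ and $\widehat x_e=m+\hp$ with $0\le p<\hp<1$. Payoffs and operators then refer to the $R$-case if they carry a hat, and to the $N$-case otherwise, so that $z_n\le0=\hz_n$. We set
\[
d=1-\eps\hp,\quad \theta=\frac{q\hp}{d},\quad S=\sum_{j=1}^m\rho^jz_j,\quad \hS=\sum_{j=1}^m\rho^j\hz_j,\quad Z=\sum_{k=0}^m\rho^{-k}.
\]
The queue length is a birth-and-death process. Its stationary weights are $\rho^j$ for $j\le m$, followed by $p\rho^n$ in the $N$-case and $\theta\rho^n$ in the $R$-case. Since Poisson arrivals see time averages,
\begin{equation}\label{eq:ratio}
\cP=\frac{S}{\hS}\left(1+\frac{(\theta-p)\rho}{Z+p\rho}\right).
\end{equation}

\section{The Case Where Reneging Is Forbidden}\label{sec:N}

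The quantity $\Delta_{i,j}$ is the harm done to the tagged customer by one more customer behind her. In this section, we show that in the $N$-case this harm grows as she approaches the server. We propagate inequalities through value iteration, a standard method for which we refer to \citet{K07}. The difficulty is that $L$ and $D$ do not commute near the threshold.

\begin{lemma}\label{lem:second}
In every $(p,q)$-system, $\delta_1\ge\dots\ge\delta_{m-1}$ and
\[
\Delta_{j,j}\le\Delta_{j-1,j}\le\dots\le\Delta_{1,j}\le\beta\eps\,\delta_j,\qquad 1\le j\le m.
\]
\end{lemma}
\begin{proof}
By continuity, we may assume that $\alpha>0$. After a positive affine change of the payoff, we may then take $R=1$ and $C=0$ in \eqref{eq:rows}. The solution is the limit of the iteration that starts at $f=0$ and replaces $f$ by $f^+$, where
\[
f^+_{1,\cdot}=\beta A(q+\eps w),\qquad f^+_{i+1,\cdot}=\beta ADf^+_{i,\cdot},\qquad w(j)=f_{j,j}.
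\]
Within this proof, $\Delta$ and $\delta$ denote the differences of the current iterate $f$. We also put $u=f^+_{1,\cdot}$ and $g_j=\nabla u(j)$. Every iterate satisfies
\begin{equation}\label{eq:diag}
w(j)+\ell_j\Delta_{j,j}=\beta\bigl(qw(j-1)+\eps f_{j-1,j}\bigr),\qquad 2\le j\le n.
\end{equation}

\emph{Step 1.} The successive increments $f^+-f$ have rows $\beta^iH_ih_k$, where $h_0=q$ and $h_{k+1}(j)=\eps\beta^jKh_k(j)$. Each $h_k$ is nonnegative and decreasing. Hence so are the rows and the diagonal of every iterate, and $\Delta_{1,j}\le g_j$.

\emph{Step 2.} Let $\mathcal C$ be the class of nonnegative decreasing functions $h$ for which $Lh$ is decreasing. It is preserved by $A$ and $D$, because $LA=AL$ and
\[
LDh(j)=\eps Lh(j)+q(\ell_j/\ell)Lh(j-1).
\]
These identities also give $LADh(j+1)\le Lh(j)$ for $h\in\mathcal C$. Thus, if the rows of $f$ lie in $\mathcal C$, then $\ell_j\Delta_{j,j}$ is decreasing in $j$. By \eqref{eq:diag},
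\begin{equation}\label{eq:delta}
\delta_j=(1-\beta)w(j)+\beta\eps\Delta_{j,j}+\ell_{j+1}\Delta_{j+1,j+1}.
\end{equation}
After multiplication by $\ell_j$, each term on the right is nonnegative and decreasing. So $w\in\mathcal C$, and the rows of $f^+$ lie in $\mathcal C$. By induction, this holds for all iterates. In particular, $\delta_1\ge\dots\ge\delta_{m-1}$. Moreover, $u+Lu=\beta(q+\eps w)$ and $Lu$ is decreasing, so
\begin{equation}\label{eq:g}
g_j\le\beta\eps\,\delta_j.
\end{equation}

\emph{Step 3.} We show by induction that $f_{i,\cdot}-f_{i+1,\cdot}$ is nonnegative and decreasing on $\{i+1,\dots,n\}$ for each $i\le m$. That it is decreasing says that $\Delta_{i+1,j}\le\Delta_{i,j}$. The claim is trivial for $f=0$. Suppose that it holds for $f$, and put $\psi_j=f_{j-1,j}-f_{j,j}\ge0$ for $2\le j\le n$. Each difference of consecutive rows is obtained from the previous one by applying $\beta AD$, so $\psi_{j+1}\le\psi_j$. Also $\psi_{j+1}=\delta_j-\Delta_{j,j}$ and $\Delta_{j,j}\le\Delta_{1,j}\le g_j$. Hence \eqref{eq:g} gives
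\begin{equation}\label{eq:psi}
\eps\psi_{j+1}\ge g_j-\eps g_j=qg_j.
\end{equation}
Let $M=I+L-\beta D$, so that $f^+_{1,\cdot}-f^+_{2,\cdot}=AMu$. For $2\le j\le n$, Equation \eqref{eq:diag} and the definitions of $L$ and $D$ give
\[
Mw(j)=\beta\eps\psi_j+\ell_j\psi_{j+1},\qquad (DL-LD)u(j)=q(\ell_{j-1}-\ell_j)g_{j-1}.
\]
Therefore $(I+L)Mu=M(I+L)u+\beta(DL-LD)u=\beta\zeta$, where
\[
\zeta(j)=q(1-\beta)+\beta\eps^2\psi_j+\eps\ell_j\psi_{j+1}+q(\ell_{j-1}-\ell_j)g_{j-1}\ge0.
\]
Since $\psi$ is decreasing, \eqref{eq:psi} implies that
\[
\eps\ell_{j+1}\psi_{j+2}+q(\ell_j-\ell_{j+1})g_j\le\eps\ell_j\psi_{j+1},
\]
and so $\zeta(j+1)\le\zeta(j)$. It follows that $f^+_{i,\cdot}-f^+_{i+1,\cdot}=(\beta AD)^{i-1}\beta A^2\zeta$ is nonnegative and decreasing. This completes the induction, and the lemma follows on passing to the limit.
\end{proof}

The following consequence is needed only for overloaded queues.

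\begin{corollary}\label{cor:harnack}
In every $(p,q)$-system with $m\ge2$ and $\rho\ge1$, we have $\delta_m\le(1+\rho)\delta_{m-1}$.
\end{corollary}
\begin{proof}
Put $\tau=\beta\eps$. By \eqref{eq:rows}, Equation \eqref{eq:delta} holds for $z$ with the first term replaced by $\beta C/\mu+(1-\beta)z_j$, which is decreasing in $j$. Hence
\begin{equation}\label{eq:twoedges}
\delta_m-\tau\Delta_{m,m}\le\delta_{m-1}-\tau\Delta_{m-1,m-1}.
\end{equation}
By Lemma~\ref{lem:second}, Equation \eqref{eq:grad} and $\beta q\le1-\tau$, we have $\Delta_{1,m}\le\tau\delta_m$ and $\Delta_{i,m}\le\tau\Delta_{i-1,m}+(1-\tau)\delta_{m-1}$ for $2\le i\le m$. So the left side of \eqref{eq:twoedges} is at least $(1-\tau^n)(\delta_m-\delta_{m-1})$.

Since $\delta_j\ge\delta_{m-1}$ for $j<m$, Equation \eqref{eq:grad} and induction on $i$ give
\[
\Delta_{i,j}\ge\eps\Bigl(\frac{\beta}{1+\ell}\Bigr)^i\delta_{m-1},\qquad i\le j<m.
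\]
Now $1+\ell\le e^{q\rho}\le\eps^{-\rho}$, so $\beta/(1+\ell)\ge\tau^\rho$. Also $\tau\eps\ge\tau^{2\rho}$. Thus the right side of \eqref{eq:twoedges} is at most $(1-\tau^{\rho n})\delta_{m-1}\le\rho(1-\tau^n)\delta_{m-1}$.
\end{proof}

\section{The Case Where Reneging Is Permitted}\label{sec:R}

Lemma~\ref{lem:eq} says that reneging cannot lower the equilibrium threshold. Our first theorem limits how much it can raise it.

\begin{theorem}\label{thm:shift}
If $x_e=m+p<\widehat x_e=m+\hp$, then
\begin{equation}\label{eq:shift}
\frac{1+\sigma\hp}{1+\sigma p}\le\frac{1-\eps\hp}{q},\qquad\text{or equivalently}\qquad \theta-p\le\frac{\eps(1-p)}{\eps+\sigma}.
\end{equation}
Equality holds when $m=1$ and $z_2=0$.
\end{theorem}
\begin{proof}
Let $G(i,j)$ be the entry of $(\alpha I-\widehat\cQ)^{-1}$ in row $(n,n)$ and column $(i,j)$. By \eqref{eq:diff},
\begin{equation}\label{eq:indiff}
0\le\hz_n-z_n=\sum_{i=1}^m\Delta_{i,m}\bigl[\mu(d-q)G(i+1,n)-\lambda(\hp-p)G(i,m)\bigr].
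\end{equation}
Put $a=\alpha+\nu+\lambda\hp$ and $c_i=aG(i,m)-\mu d\,G(i+1,n)$. We claim that $\sum_i c_i\Delta_{i,m}\ge0$.

For $1\le i\le m$, the balance equations for $G$ are
\begin{align}
(a+\mu\eps)G(i,m)&=\mu d\,G(i+1,n)+\mu\eps\,G(i+1,m)+\lambda G(i,m-1),\label{eq:balm}\\
(\alpha+\mu)G(i,n)&=\lambda\hp\,G(i,m)+\mu(1-d)G(i+1,n),\label{eq:baln}
\end{align}
with the conventions $G(m+1,m)=G(1,m)$ and $G(m,m-1)=0$. Summing \eqref{eq:balm} gives $\sum_ic_i=\lambda\sum_iG(i,m-1)\ge0$.

Suppose that $c_i\ge0$ for some $i\ge2$. Then \eqref{eq:baln} gives
\[
\mu d\,G(i,n)\le\bigl(d\lambda\hp+(1-d)a\bigr)G(i,m)\le aG(i,m).
\]
Using this in \eqref{eq:balm} at $i-1$, we obtain $(a+\mu\eps)G(i-1,m)\ge(1+\mu\eps/a)\mu d\,G(i,n)$, that is, $c_{i-1}\ge0$. Hence there is a $k\ge1$ such that $c_i\ge0$ for $i\le k$ and $c_i<0$ for $i>k$. By Lemma~\ref{lem:second},
\[
\sum_ic_i\Delta_{i,m}\ge\Delta_{k,m}\sum_ic_i\ge0,
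\]
as claimed.

Since $\sum_i\Delta_{i,m}G(i,m)>0$, the claim and \eqref{eq:indiff} yield $\lambda(\hp-p)\le(1-q/d)a$. This rearranges to the first inequality in \eqref{eq:shift}. The second is equivalent to it because $q/d=q+\eps\theta$. If $m=1$ and $z_2=0$, then $c_1=0$ and \eqref{eq:indiff} is an equality.
\end{proof}

Next, we compare the payoffs. We use a conservation law that plays the part of Little's law under discounting.

\begin{lemma}\label{lem:cons}
In any $(p,d)$-system, let $\omega_j=(\rho\beta)^j$ for $j\le m$ and $\omega_n=(pq/d)(\rho\beta)^n$. Then $\sum_{j=1}^n\omega_jKf(j)=\sum_{j=1}^n\omega_jf(j)$ for every $f$. Consequently,
\begin{equation}\label{eq:cons}
\sum_{j=1}^m\rho^j\bigl[(1-\eps\beta^j)z_j-b_j\bigr]=\frac{pq}{d}\rho^n\bigl[b_n-(1-\eps\beta^n)z_n\bigr].
\end{equation}
\end{lemma}
\begin{proof}
The functions $f_i=H_if$ satisfy
\[
f_i(j)+\ell_j\nabla f_i(j)=
\begin{cases}f(j),&i=1,\\ f_{i-1}(j)+d_j\nabla f_{i-1}(j-1),&i>1.\end{cases}
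\]
Multiply by $\omega_j$ and sum over $1\le i\le j\le n$. The terms containing $\nabla$ cancel, because $\omega_j\ell_j=\omega_{j+1}d_{j+1}$. The terms $f_i(j)$ with $i<j$ also cancel, which leaves the first claim. For the second, take $f=\bz$ and use \eqref{eq:cycle}.
\end{proof}

We return to the two equilibria and put $F=\widehat K\widehat\bz(n)\ge0$. Since $\hz_n=0$, we have $b_n=-\eps\beta^nF$.

\begin{corollary}\label{cor:S}
If $x_e=m+p<\widehat x_e=m+\hp$, then
\begin{align}
(1-\beta\eps)(S-\hS)&\le\eps(\theta-pq)(\rho\beta)^nF,\label{eq:S}\\
\Bigl(\sum_{j=1}^m(\rho\beta)^j+\theta(\rho\beta)^n\Bigr)F&\le\beta\hS,\label{eq:F1}\\
F&\le d\sum_{j=1}^m\hz_j.\label{eq:F2}
\end{align}
\end{corollary}
\begin{proof}
Let $z'$ be the payoff in the $(p,d)$-system, in which customers join as in the $N$-case equilibrium and leave as in the $R$-case equilibrium. By Lemma~\ref{lem:mono}, $z'\ge z$ and $z'\ge\hz$. As $z'_n\ge0\ge b_n$, the right side of \eqref{eq:cons} for this system is at most $pq\rho^nb_n$. For the $R$-case, it equals $\theta\rho^nb_n$. Subtracting gives
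\[
(1-\beta\eps)(S-\hS)\le\sum_{j=1}^m\rho^j(1-\eps\beta^j)(z'_j-\hz_j)\le-(\theta-pq)\rho^nb_n,
\]
which is \eqref{eq:S}.

The function $\widehat K\widehat\bz$ is decreasing, so it is everywhere at least $F$. By Lemma~\ref{lem:cons}, the left side of \eqref{eq:F1} is therefore at most $\sum_{j\le m}(\rho\beta)^j\hz_j\le\beta\hS$.

Finally, \eqref{eq:top} gives $F=d\sum_{i=1}^m\nabla\widehat H_i\widehat\bz(m)$. The $i$th summand is at most $\widehat H_i\widehat\bz(m)$. This is an average of values $\hz_j$ with $j\ge n-i$, so it is at most $\hz_{n-i}$.
\end{proof}

\section{The Worst-Case Effect of Permitting Reneging}\label{sec:worst}

We begin with the example that will turn out to be extremal. Take $m=1$ and choose $R$ so that $z_2=0$ in the $(0,q)$-system. This is the largest reward for which nobody waits behind another customer in the $N$-case.

\begin{lemma}\label{lem:example}
For this choice of $R$,
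\begin{equation}\label{eq:example}
x_e=1,\qquad \widehat x_e=1+\frac{\eps}{\eps+q\sigma},\qquad
\cP=\frac{\eps+\sigma+\eps\rho^2/(1+\rho)}{\eps+\sigma(1-\beta\eps^2)}.
\end{equation}
\end{lemma}
\begin{proof}
We have $p=0$, and $\hp>0$ by Lemma~\ref{lem:mono}. Equality in Theorem~\ref{thm:shift} gives $\hp=\eps/(\eps+q\sigma)$ and $\theta=\eps/(\eps+\sigma)$. By \eqref{eq:cycle}, $z_1=b_1+\beta\eps z_1$ and $\hz_1=b_1+\beta\eps\hz_1/(1+\ell\hp)$. Hence
\[
\frac S{\hS}=\frac{1+\sigma\hp}{1+\ell\hp}=\frac{\eps+\sigma}{\eps+\sigma(1-\beta\eps^2)}.
\]
Now substitute in \eqref{eq:ratio}, with $Z=1+1/\rho$.
\end{proof}

For instance, let $\lambda=C=1$, $\mu=2$, $q=1/2$ and $\alpha=0$. Then $R=5/3$, and reneging moves the threshold from $1$ to $3/2$ and the payoff from $1/3$ to $5/21$. We now show that no system with the same $q$, $\mu$ and $\alpha$, whatever its threshold, is worse than the limit of this example as $\lambda\to\infty$.

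\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$, $\mu>0$ and $\alpha\ge0$. For all $\lambda$, $R$ and $C$ with $\mu qR>C$,
\begin{equation}\label{eq:main}
\cP<\cP^*:=\frac{1+\eps(1+\alpha/\nu)}{1-\beta\eps^2},
\end{equation}
and $\cP^*$ cannot be replaced by any smaller number. For linear costs, $\cP^*=1/q$.
\end{theorem}
\begin{proof}
Since $\rho/\sigma=1+\alpha/\nu$, the ratio in \eqref{eq:example} tends to $\cP^*$ as $\lambda\to\infty$. For the upper bound, note that $\cP^*>1$, so we may assume that $x_e<\widehat x_e$. Put
\[
T=\theta\rho\beta,\qquad U=p\rho\beta,\qquad t=\frac{\beta\eps\rho}{\sigma}=\frac{\eps(1-\beta\eps)}q\ge\eps.
\]
Theorem~\ref{thm:shift} gives $T\le U+t$. Since $Z>1$, the second factor in \eqref{eq:ratio} is less than $1+t/(\beta+U)$.

By \eqref{eq:F1}, $(\rho\beta)^mF\le\beta\hS/(1+T)$. We insert this in \eqref{eq:S}, noting that $\theta\ge pq$. Since $(T-qU)/(1+T)$ is increasing in $T$,
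\[
\frac S{\hS}\le1+\frac{\beta\eps}{1-\beta\eps}\cdot\frac{T-qU}{1+T}
\le1+\frac{\beta\eps}{1-\beta\eps}\cdot\frac{t+\eps U}{1+t+U}
\le1+\frac{\beta\eps^2}{q}\cdot\frac{1+U}{1+t+U}.
\]
Therefore
\begin{align*}
\cP&<\Bigl(1+\frac t{\beta+U}\Bigr)\Bigl(1+\frac{\beta\eps^2}{q}\cdot\frac{1+U}{1+t+U}\Bigr)\\
&=1+\frac t{\beta+U}+\frac{\beta\eps^2}q\Bigl(1+\frac{t(1-\beta)}{(\beta+U)(1+t+U)}\Bigr).
\end{align*}
The last expression is decreasing in $U$. Since $q(1+t)=1-\beta\eps^2$, its value at $U=0$ is $(1+t/\beta)/(1-\beta\eps^2)=\cP^*$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & linear costs & $\alpha/\mu=0.1$ & $\alpha/\mu=1$ & $\alpha/\mu=10$\\
\hline
$q=0.9$ & 1.11 & 1.12 & 1.22 & 2.21\\
$q=0.5$ & 2.00 & 2.07 & 2.86 & 11.77\\
$q=0.2$ & 5.00 & 5.26 & 8.53 & 44.38\\
\hline
\end{tabular}
\caption{The supremum $\cP^*$ of the price of reneging.}\label{tab:main}
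\end{table}

Table~\ref{tab:main} gives some values of $\cP^*$. A customer can renege only after a failure, so we might expect the option to do little harm when failures are rare. For linear costs this is correct, since $\hV>qV$. However, $\cP^*>\eps\alpha/\nu$, and so the discounted model behaves differently.

\begin{paradox}
Fix $\mu>0$ and any $q\in(0,1)$, however close to one. With discounted rewards, there are values of $\lambda$, $\alpha$ and $v$ for which permitting reneging leaves an arbitrarily small fraction of the stationary individual payoff.
\end{paradox}

The example shows how this happens. When $\lambda$ is large, the odds that an arrival finds two customers rather than one are $\theta\rho\approx\eps(1+\alpha/\nu)$. A customer who discounts heavily cares only about outcomes in which services are very short, and few others join during such services. She is therefore indifferent about position two only when the queue is almost always full. An arrival then very rarely finds the system empty, which is the only state in which she gains anything.

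\section{The Effect of the Load}\label{sec:load}

The supremum in Theorem~\ref{thm:main} is approached as the load tends to infinity, and it is unbounded as $q\to0$. In this section, we show that the price of reneging is bounded at each fixed load, uniformly in all other parameters.

\begin{theorem}\label{thm:light}
If $\rho\le1$, then
\[
\cP<1+\frac{\lambda}{\alpha+\nu}+\frac{\rho^2}{1+\rho}\le\frac52.
\]
For fixed $\lambda\le\nu$ and $\alpha\ge0$, the middle expression is the supremum of $\cP$ over the remaining parameters. The constant $5/2$ is best possible for both linear and discounted payoffs.
\end{theorem}
\begin{proof}
We may assume that $x_e<\widehat x_e$. Combining \eqref{eq:S} and \eqref{eq:F2} with $\theta d\le q$ and $\beta q\rho=(1-\beta\eps)\sigma$, we obtain
\[
S-\hS\le\eps\sigma\rho^m\sum_{j=1}^m\hz_j<\sigma\hS.
\]
By Theorem~\ref{thm:shift}, $\theta-p\le1/(1+\sigma)$. Since $Z\ge1+1/\rho$, Equation \eqref{eq:ratio} gives
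\[
\cP<(1+\sigma)\Bigl(1+\frac{\rho^2}{(1+\rho)(1+\sigma)}\Bigr)=1+\sigma+\frac{\rho^2}{1+\rho}.
\]
The ratio in \eqref{eq:example} tends to this value as $q\to0$ with $\mu=\nu/q$. To approach $5/2$, take $\rho=1$ and either $\alpha=0$ or $\alpha\to0$.
\end{proof}

When $m=1$, this proof works at every load and gives $\cP<1+2\rho$. We might expect short queues to be the worst case in general. The next theorem shows that they are not.

\begin{theorem}\label{thm:heavy}
Fix $\rho>1$. Over all systems with load $\rho$,
\[
1+(\rho-1)^2\le\sup\cP\le4+4(\rho+1)^2.
\]
This holds for linear and for discounted payoffs separately.
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix~\ref{app:long}. For the upper bound, we may assume that $x_e<\widehat x_e$ and, by the remark above, that $m\ge2$. Put
\[
y_{i,j}=z_{i,j}-\hz_{i,j},\qquad h_{i,j}=y_{i,j}-\eps\beta^iF.
\]
We first bound $y$ on the highest level. By \eqref{eq:cycle}, $\hz_{i,n}\ge b_i$, and by \eqref{eq:top}, $H_i\bz(n)\le K\bz(n)$. Since $z_n\le0$,
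\[
y_{i,n}\le\eps\beta^iK\bz(n)=\beta^{i-n}(z_n-b_n)\le z_n+\eps\beta^iF.
\]
Lemma~\ref{lem:second} gives $\Delta_{i,m}\le z_m-z_n$. Hence
\begin{equation}\label{eq:hatDelta}
0\le\widehat\Delta_{i,m}=\Delta_{i,m}+y_{i,n}-y_{i,m}\le z_m-h_{i,m}.
\end{equation}

Let $\cQ_0$ be the generator for $p=0$ on the states with $j\le m$, and let $J$ be the diagonal matrix with entries $\ind{j=m}$. On these states, \eqref{eq:poisson} gives
\[
(\alpha I-\cQ_0)y=\lambda\bigl(\hp\,\widehat\Delta_{i,m}-p\Delta_{i,m}\bigr)\ind{j=m}.
\]
Applying $\alpha I-\cQ_0$ to the function $(i,j)\mapsto\beta^i$ gives $\mu(1-\eps\beta^j)\ind{i=1}\ge0$. So \eqref{eq:hatDelta} implies that
\[
(\alpha I-\cQ_0+\lambda J)h\le\lambda z_m\ind{j=m}.
\]
The constant function $\lambda z_m/(\alpha+\lambda)$ satisfies the reverse inequality, and the matrix on the left has a nonnegative inverse. Thus $h_{i,j}\le\lambda z_m/(\alpha+\lambda)$ for $j\le m$. Writing $\Pi_k=\rho+\dots+\rho^k$ and using \eqref{eq:F1}, we obtain
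\begin{equation}\label{eq:heavy}
S-\hS\le\hS+\frac{\lambda}{\alpha+\lambda}\Pi_mz_m.
\end{equation}

Next, $\Pi_m\le(1+\rho)\Pi_{m-1}$, and $z_m\le\delta_m\le(1+\rho)\delta_{m-1}$ by Corollary~\ref{cor:harnack}. Hence
\[
S\ge\Pi_mz_m+\Pi_{m-1}\delta_{m-1}\ge\bigl(1+(1+\rho)^{-2}\bigr)\Pi_mz_m.
\]
That is, $\Pi_mz_m\le(1-\kappa)S$ with $\kappa=1/(1+(1+\rho)^2)$. By \eqref{eq:heavy}, $S/\hS\le2(\alpha+\lambda)/(\alpha+\kappa\lambda)$. By Theorem~\ref{thm:shift}, the second factor in \eqref{eq:ratio} is at most
\[
1+\frac\rho{1+\sigma}\le1+\frac{\rho\alpha+\lambda}{\alpha+\lambda}.
\]
Since $1+\rho\le2/\kappa$, we conclude that
\[
\cP\le2\,\frac{(1+\rho)\alpha+2\lambda}{\alpha+\kappa\lambda}\le\frac4\kappa.\qedhere
\]
\end{proof}

Theorem~\ref{thm:heavy} shows that the worst case grows with order $\rho^2$. We have not determined its exact value for $\rho>1$.

\appendix
\section{The long-queue example}\label{app:long}

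Fix $\rho>1$ and $m\ge2$. Let $\lambda=\rho$, $\mu=1/q$ and $C=1$. Take $\alpha=0$ for linear costs, or $\alpha=q$ for discounted rewards. Choose $R$ so that $z_n=0$ in the $(0,q)$-system. Then $p=0<\hp$, so $\cP\ge S/\hS$ by \eqref{eq:ratio}. We let $q\to0$ and then $m\to\infty$.

\paragraph{The limit $q\to0$.} When $p=0$, the payoffs $z_1,\dots,z_m$ do not depend on $d$. So Lemma~\ref{lem:mono} gives $0\le\hz_j\le z_j\le R$. Also $b_n\le0$ gives $R\le n\beta^{-n}$. We may therefore pass to a subsequence along which $R$, $\bz$ and $\widehat\bz$ converge. We have $\beta=1-o(q)$, $\ell=q\rho+o(q)$ and $b_j=q(R-j)+o(q)$.

The operator $H_j$ consists of $j$ arrival steps and $j-1$ departure steps. Thus, for $j<m$,
\begin{equation}\label{eq:expand}
K\bz(j)=z_j-qj\rho\,\delta_j+q(j-1)\delta_{j-1}+o(q),
\end{equation}
where the term in $\delta_0$ is absent, and the same holds with hats. In the $N$-case, \eqref{eq:expand} also holds for $j=m$ and $j=n$ with the arrival term $qj\rho\,\delta_j$ deleted.

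In the $R$-case with $j=m$, an arrival that is followed by $k$ departure steps leaves the queue at level $n$ with probability $(1-d)^k+O(q)$. So the arrival term is
\[
q\rho\,\hp\sum_{k=0}^{m-1}(1-d)^k\,\hz_m+o(q).
\]
By \eqref{eq:top} and \eqref{eq:grad}, $d\,\hz_m/(1+\ell\hp)\le F=-b_n/(\eps\beta^n)=O(q)$. Since $1-\hp\le d$, the arrival term equals $qm\rho\,\hz_m+o(q)$. As $\widehat\delta_m=\hz_m$, the hatted version of \eqref{eq:expand} holds for $j=m$ as well.

We substitute these expansions in \eqref{eq:cycle}, divide by $q$, and keep the same symbols for the limits. This gives $j\rho\,\delta_j-(j-1)\delta_{j-1}=R-j-z_j$, with the modifications just described. Multiplying by $\rho^j$ and summing, we find that
\begin{align}
j\rho^{j+1}\delta_j&=\sum_{r=1}^j\rho^r(R-r-z_r),\qquad j<m,\label{eq:limN}\\
j\rho^{j+1}\widehat\delta_j&=\sum_{r=1}^j\rho^r(R-r-\hz_r),\qquad j\le m.\label{eq:limR}
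\end{align}
The $N$-case equations at $j=m$ and $j=n$ give
\begin{equation}\label{eq:limtop}
\sum_{r=1}^m\rho^r(R-r-z_r)=0,\qquad mz_m=m+1-R.
\end{equation}

\paragraph{The limit $m\to\infty$.} The implied constants below depend only on $\rho$. By \eqref{eq:limtop}, we have $m-1/(\rho-1)\le R\le m+1$ and $z_m=O(1/m)$. For $1\le k<m$, Equation \eqref{eq:limN} gives $\delta_{m-k}=O((k+1)/(m-k))=O((k+1)^2/m)$. Hence
\begin{equation}\label{eq:dom}
0\le\hz_{m-k}\le z_{m-k}=O\bigl((k+1)^3/m\bigr),\qquad 0\le k<m.
\end{equation}
Returning to \eqref{eq:limtop}, we see that $m-R\to1/(\rho-1)$ and $mz_m\to\rho/(\rho-1)$. By \eqref{eq:limN} and \eqref{eq:limR}, both $m\delta_{m-k}$ for fixed $k\ge1$ and $m\widehat\delta_{m-k}$ for fixed $k\ge0$ converge to
\[
\frac1\rho\sum_{r\ge0}\rho^{-r}\Bigl(k+r-\frac1{\rho-1}\Bigr)=\frac k{\rho-1}.
\]
Consequently,
\[
mz_{m-k}\to\frac{\rho+k(k+1)/2}{\rho-1},\qquad m\hz_{m-k}\to\frac{k(k+1)/2}{\rho-1}.
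\]
In the limit, reneging removes the whole payoff from position $m$, which is the most common profitable position. By \eqref{eq:dom} and dominated convergence,
\[
\frac S{\hS}\to1+\frac{\rho\sum_{k\ge0}\rho^{-k}}{\sum_{k\ge0}\rho^{-k}k(k+1)/2}=1+(\rho-1)^2.
\]
Taking $m$ large and then $q$ small along the chosen subsequence proves the lower bound in Theorem~\ref{thm:heavy}.

\begin{thebibliography}{99}
\bibitem[Altman and Shimkin(1998)]{AS98} Altman, E. and Shimkin, N. (1998). Individual equilibrium and learning in processor sharing systems. \emph{Operations Research} 46, 776--784.
\bibitem[Assaf and Haviv(1990)]{AH90} Assaf, D. and Haviv, M. (1990). Reneging from processor sharing systems and random queues. \emph{Mathematics of Operations Research} 15, 129--138.
\bibitem[Braess(1968)]{B68} Braess, D. (1968). \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung} 12, 258--268.
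\bibitem[Brooms and Collins(2013)]{BC13} Brooms, A. C. and Collins, E. J. (2013). Stochastic order results and equilibrium joining rules for the Bernoulli feedback queue. Technical report, Birkbeck, University of London.
\bibitem[Cohen and Kelly(1990)]{CK90} Cohen, J. E. and Kelly, F. P. (1990). A paradox of congestion in a queuing network. \emph{Journal of Applied Probability} 27, 730--734.
\bibitem[Fackrell, Taylor and Wang(2021)]{FTW21} Fackrell, M., Taylor, P. and Wang, J. (2021). Strategic customer behavior in an M/M/1 feedback queue. \emph{Queueing Systems}, doi:10.1007/s11134-021-09693-z.
\bibitem[Gilboa-Freedman, Hassin and Kerner(2014)]{GHK14} Gilboa-Freedman, G., Hassin, R. and Kerner, Y. (2014). The price of anarchy in the Markovian single server queue. \emph{IEEE Transactions on Automatic Control} 59, 455--459.
\bibitem[Koole(2007)]{K07} Koole, G. (2007). Monotonicity in Markov reward and decision chains: theory and applications. \emph{Foundations and Trends in Stochastic Systems} 1, 1--76.
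\bibitem[Naor(1969)]{N69} Naor, P. (1969). The regulation of queue size by levying tolls. \emph{Econometrica} 37, 15--24.
\bibitem[Roughgarden(2006)]{R06} Roughgarden, T. (2006). On the severity of Braess's paradox: designing networks for selfish users is hard. \emph{Journal of Computer and System Sciences} 72, 922--953.
\bibitem[Roughgarden and Tardos(2002)]{RT02} Roughgarden, T. and Tardos, \'E. (2002). How bad is selfish routing? \emph{Journal of the ACM} 49, 236--259.
\bibitem[Tak\'acs(1963)]{T63} Tak\'acs, L. (1963). A single-server queue with feedback. \emph{Bell System Technical Journal} 42, 505--519.
\bibitem[Taylor and Wang(2025)]{TW25} Taylor, P. and Wang, J. (2025). Strategic customer behavior in an M/M/1 feedback queue with general payoffs. arXiv:2507.11263.
\end{thebibliography}

\end{document}
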